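# Equitable Partitions of a Convex Workspace into Convex Regions of Bounded Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** When mobile agents share a convex workspace, each should receive a convex region that carries an equal share of the workload and is not a thin slice. We prove that these requirements are compatible in every dimension $d\ge2$. For every convex body in $\mathbb R^d$, every finite nonzero measure on it that vanishes on hyperplanes, and every $m$, there is a partition into $m$ convex regions of equal measure whose aspect ratios are at most $C_d$ times that of the body. The constant depends only on $d$. If the agents have different measures of this kind, the same bound holds for a partition giving each agent at least $1/m$ of its own measure. For a single measure of full support, the partition can be taken to be a power diagram, with $2C_d$ in place of $C_d$. The proof uses a recursive subdivision whose cuts are slightly tilted, together with a projective transformation that flattens the boundary of the workspace.

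## I. Introduction

A standard way to share work among $m$ mobile agents is to divide the workspace $A$ into $m$ regions and to assign one region to each agent. If the workload is a measure $\lambda$, the partition is *equitable* when all regions have the same measure. Convex equitable partitions are easy to find by slicing $A$ with parallel hyperplanes. Slices, however, force agents to travel long distances.

Pavone, Arsie, Frazzoli and Bullo [1] designed distributed control laws that converge to an equitable power diagram, and made the shape of the cells their secondary objective. They prove convergence to equity, while the evidence for good shapes comes from simulations with a uniform and a Gaussian density. This leaves a basic question: *does a convex equitable partition without thin regions exist for every density?* The difficulty is that the workload may concentrate near a point, a curve or the boundary, at many scales at once. The regions must still cover the nearly empty part of $A$, and each must reach the workload and collect exactly its share.

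Bounds independent of $m$ are known for area. De Berg, Speckmann and van der Weele [2] cut a square into convex pieces of prescribed areas and bounded aspect ratio. Pach and Tardos [3] cut any planar convex body into $2^k$ convex pieces of equal area, losing only a constant factor in aspect ratio.

For general measures, the results we know of give up either exact shares or a bound independent of $m$.

- Balanced aspect ratio trees [4] have fat convex cells, but do not equalize their loads.
- The angular method of de Berg, Onak and Sidiropoulos [5] is stated for area but works for any density. On a square it gives aspect ratio $O(\log m)$.
- Segal-Halevi, Nitzan, Hassidim and Aumann [6] show that fat rectangles cannot guarantee each agent more than $1/(2m-1)$ of the measure of a square, even when all agents have the same measure.
- In [7] the same authors obtain the full share $1/m$, together with envy-freeness, by letting the aspect ratio grow by a factor $\lceil m^{1/d}\rceil$. They show that for fat workspaces that need not be convex, the full share can force a loss of this order.

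We make three contributions. First, we show that on a convex workspace the loss is bounded by a constant depending only on the dimension, for all measures that vanish on hyperplanes. Second, we obtain the same bound, with the full share $1/m$, when each agent has its own such measure. Both statements are contained in Theorem III.1. Third, for a single measure of full support, we obtain a bound of the same form with a power diagram (Theorem VI.1). Well-shaped partitions are therefore among the equilibria of the control law of [1].

The proof uses several known ideas. The principle that a polygon without nearly parallel sides is fat comes from [5], and a fixed finite set of cutting directions is used in [4]. Recursive division of the agents into teams is due to Even and Paz [8]. Awarding a piece that nobody values above one share goes back to Banach and Knaster [9]. The main new step is to give the piece between two tilted cuts to a *single* agent. This keeps the two remaining teams away from the opposite ends of their parent region, so that old cutting directions can be used again. A projective argument then handles arbitrary convex boundaries.

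Section II collects background, and Section III states the main theorem. Section IV explains how to divide a team of agents. Section V contains the geometric construction. Section VI treats power diagrams and unequal shares, and Section VII gives an application to vehicle routing.

## II. Background

### A. Notation

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $B(\rho)$ is the closed ball of radius $\rho$ about the origin. A *body* is a compact convex set with nonempty interior. If $r(K)$ is the inradius of a body $K$, its *aspect ratio* is
$$\alpha(K)\doteq \operatorname{diam}(K)/r(K)\ \ge 2 .$$

A *workload* on $K$ is a finite nonzero Borel measure on $K$ that vanishes on every hyperplane. Every nonzero integrable density defines a workload. The measure of a halfspace then depends continuously on the halfspace, and a compact convex set of positive measure is a body.

### B. Aspect Ratio under a Change of Coordinates

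The *distortion* of a bi-Lipschitz map $\Phi$ is $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Phi^{-1})$. The inradius of a body is the largest distance from one of its points to its boundary. Hence an affine or projective bijection between bodies changes the aspect ratio by a factor at most its distortion.

By John's theorem [10], for every body $A\subset\mathbb R^d$ there is an invertible affine map $T$ with $B(1)\subset TA\subset B(d)$. These inclusions give $\operatorname{Lip}(T)\le d/r(A)$ and $\operatorname{Lip}(T^{-1})\le\operatorname{diam}(A)/2$. Thus $T$ has distortion at most $d\,\alpha(A)/2$.

### C. Guillotine Partitions and Power Diagrams

A *convex partition* of $A$ is a finite family of bodies with disjoint interiors and union $A$. It is a *guillotine partition* if it is obtained from $A$ by repeatedly cutting one body into two bodies with a hyperplane.

The *power diagram* of $A$ with distinct generator positions $g_i$ and weights $w_i$ has the cells
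$$V_i=\{x\in A:\ \|x-g_i\|^2-w_i\le\|x-g_j\|^2-w_j\ \text{ for all } j\}.$$

## III. Problem Formulation

Each agent $i\in\{1,\dots,m\}$ has a workload $\lambda_i$ on a body $A$. A convex partition $\{A_i\}$ is *proportional* if
$$\lambda_i(A_i)\ge\lambda_i(A)/m\qquad\text{for all } i .$$
When all $\lambda_i$ coincide, these inequalities must be equalities, and the partition is equitable. We seek a proportional partition whose aspect ratios are bounded independently of $m$ and of the workloads.

**Theorem III.1.** *For every $d\ge2$ there is a constant $C_d$ with the following property. For every body $A\subset\mathbb R^d$, every $m\ge1$, and all workloads $\lambda_1,\dots,\lambda_m$ on $A$, there is a proportional guillotine partition with*
$$\alpha(A_i)\le C_d\,\alpha(A),\qquad i=1,\dots,m .$$
*Each $A_i$ is the intersection of $A$ with at most $4d+1$ halfspaces. In particular, every single workload has an equitable partition with these properties.*

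**Remark III.2.** The bound is optimal up to the value of $C_d$, for every $A$ and $m$. Let $a,b$ be the endpoints of a diameter. Place more than a fraction $1-1/m$ of the workload within distance $\operatorname{diam}(A)/2$ of $a$. In an equitable partition, a region containing $b$ must meet this neighborhood of $a$. Its diameter is at least $\operatorname{diam}(A)/2$ and its inradius is at most $r(A)$, so its aspect ratio is at least $\alpha(A)/2$.

## IV. Team-Splitting Policies

A *team* on a body $K$ is a set of $n$ agents, each with a workload on $K$. The *value* of $S\subset K$ to agent $i$ is
$$\mu_i(S)\doteq n\,\lambda_i(S)/\lambda_i(K).$$
A *split* is a guillotine partition of $K$ into two or three bodies, together with a division of the team into nonempty subteams, one for each body. We require that every member of a subteam of size $n'$ value its body at $n'$ or more.

A split does not decrease the ratio $\lambda_i(K)/n$ of any agent. Therefore, splitting until all teams have one member produces a proportional partition. The next two lemmas provide splits. In both, $n\ge2$.

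For a closed halfspace $H$, let $a_1\ge\dots\ge a_n$ be the values of $K\cap H$ to the agents. Call $H$ *balanced* if $a_k\ge k\ge a_{k+1}$ for some $1\le k\le n-1$. Its boundary then gives a split: the first $k$ agents take $K\cap H$ and the others take the opposite side.

Put $J_0=[0,1)$, $J_{n-1}=(n-1,n]$, and $J_k=(k,k+1)$ for $0<k<n-1$.

**Lemma IV.1.** *If $H$ is not balanced, there is a unique $k\in\{0,\dots,n-1\}$ with $a_{k+1}\in J_k$, called the index of $H$. The index is locally constant on the set of unbalanced halfspaces. The opposite halfspace is unbalanced and has index $n-1-k$.*

*Proof.* Take the largest $k\le n-1$ such that $k=0$ or $a_k\ge k$. If $k\ge1$, then $a_{k+1}>k$ because $H$ is not balanced. If $k\le n-2$, then $a_{k+1}<k+1$ by maximality. Thus $a_{k+1}\in J_k$.

Uniqueness holds because the $a_i$ are nonincreasing, while the $J_k$ are disjoint and increasing. Local constancy holds because $a_{k+1}$ is continuous in $H$ and $J_k$ is open in $[0,n]$. Finally, the opposite halfspace has sorted values $n-a_n,\dots,n-a_1$, and $n-J_k=J_{n-1-k}$. ∎

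**Lemma IV.2.** *Let $K=L\cup M\cup R$, with overlaps of value zero to every agent, and let $0\le k\le n-1$. Suppose that*

*(a) at least $k+1$ agents value $L$ at $k$ or more;*

*(b) at least $n-k$ agents value $R$ at $n-1-k$ or more;*

*(c) $\max_i\mu_i(M)=1$.*

*Then the team can be divided into groups of sizes $k$, $1$, $n-1-k$ whose members value $L$, $M$, $R$, respectively, at no less than the size of their group.*

*Proof.* Give $M$ to an agent who values it at $1$. Among the others, let $X$ consist of those with $\mu_i(R)<n-1-k$, and let $Y$ consist of those with $\mu_i(L)<k$. By (c), $\mu_i(L)+\mu_i(R)\ge n-1$ for all $i$, so $X$ and $Y$ are disjoint. By (b) and (a), $|X|\le k$ and $|Y|\le n-1-k$. Assign $X$ to $L$ and $Y$ to $R$. The remaining agents accept either side and fill the remaining places. ∎

## V. Partitioning with Bounded Aspect Ratio

We first treat a special class of workspaces, called model bodies. We then reduce an arbitrary workspace to that class.

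### A. Cutting Directions and the Shape of Cells

Let
$$\nu_l=-e_l\quad(l<d),\qquad \nu_d=\frac{e_1+\dots+e_{d-1}}{\sqrt{d-1}},\qquad N=\{\nu_1,\dots,\nu_d\}.$$
Any $d-1$ vectors of $N$ form a basis of $e_d^{\perp}$. Fix a set $D=D_1\cup\dots\cup D_d$ of $5d$ unit vectors, disjoint from $N$, with the following properties:

1. $D_l$ consists of five vectors $v$ with $\|v-e_l\|_1\le 1/6$, and $e_d\in D_d$.
2. Any $d$ distinct vectors of $N\cup D$, not all in $N$, are linearly independent.

To construct $D$, start from $N\cup\{e_d\}$, which satisfies property 2. Add the other vectors one at a time, avoiding the finitely many hyperplanes spanned by $d-1$ vectors already chosen.

Let $2\sigma\in(0,1]$ be the least singular value among all the $d\times d$ matrices in property 2. It depends only on the choice of $D$, which is fixed for each $d$. We will use the following consequence.

> **(G)** Each of these matrices has least singular value at least $\sigma$ after the signs of any columns are changed and $\nu_d$, if present, is replaced by any vector within distance $\sigma$ of it.

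**Definition V.1.** A *model body* is a body $Q$ that is an intersection of halfspaces with outer normals in
$$U=\{\nu_1,\dots,\nu_{d-1}\}\cup\{u:\ \|u\|=1,\ \|u-\nu_d\|\le\sigma\}.$$
A *cell* of $Q$ is a body obtained by intersecting $Q$ with *upper bounds* $v\cdot x\le b$ and *lower bounds* $v\cdot x\ge b$, where $v\in D$ and no $v$ is used twice. A cell is a *box* if it has such a description with at most two upper bounds and at most one lower bound from each $D_l$.

In particular, $Q$ is a box. The next lemma holds wherever the bounds are placed.

**Lemma V.2.** *Every cell $K$ of a model body $Q$ satisfies*
$$\alpha(K)\le 6\sqrt d\,(d+1)\,\sigma^{-2}\,\alpha(Q).$$

*Proof.* Let $z$ and $z_Q$ be centers of largest inscribed balls of $K$ and $Q$, and put $r=r(K)$. If $r\ge r(Q)/2$, then $\alpha(K)\le2\alpha(Q)$. Assume from now on that $r<r(Q)/2$.

Describe $K$ by a compact family of inequalities $u\cdot x\le b(u)$ with unit normals. The family consists of the supporting halfspaces of $Q$ with normals in $U$, and of the bounds defining the cell. Call an inequality *active* if $b(u)=u\cdot z+r$. The origin lies in the convex hull of the active normals. Otherwise, by separation and compactness, a small displacement of $z$ would increase $\min_u\,(b(u)-u\cdot z)$.

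Write the origin as a convex combination of active normals. Merge all normals of $Q$ that are within $\sigma$ of $\nu_d$ into their weighted average, which is again within $\sigma$ of $\nu_d$. Carathéodory's theorem then gives
$$\sum_{j=0}^{p}\theta_ju_j=0,\qquad \theta_j>0,\qquad \sum_{j=0}^p\theta_j=1,\qquad p\le d. \tag{1}$$
Up to the changes allowed in (G), the $u_j$ are distinct members of $N\cup D$. They satisfy $\|u_j\|\le1$, and $u_j\cdot(x-z)\le r$ for all $x\in K$.

Every active normal $u$ of $Q$ satisfies $u\cdot z_Q+r(Q)\le u\cdot z+r$. Hence every $u_j$ coming from $Q$, including the merged one, satisfies $u_j\cdot(z_Q-z)\le-r(Q)/2$. Let $\theta$ be the total weight in (1) of the vectors from $\pm D$. The scalar product of (1) with $z_Q-z$ gives
$$0\le-(1-\theta)\,r(Q)/2+\theta\operatorname{diam}(Q).$$
Thus $\theta\ge1/(2\alpha(Q)+1)\ge1/(3\alpha(Q))$. After relabeling,
$$u_0\in\pm D,\qquad \theta_0\ge\frac1{3(d+1)\,\alpha(Q)} .$$

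By (G), any $d$ or fewer of the $u_j$ that include $u_0$ are linearly independent. So $p=d$. For $j\ge1$, (G) also gives
$$\theta_j\ge\|\theta_ju_j\|=\Big\|\sum_{l\ne j}\theta_lu_l\Big\|\ge\sigma\theta_0 .$$

Let $x\in K$ and $y=(x-z)/r$. Then $u_j\cdot y\le1$ for all $j$, and (1) implies $\theta_j\,u_j\cdot y\ge-1$. Therefore $|u_j\cdot y|\le1/(\sigma\theta_0)$ for all $j$. Applying (G) to $u_0,\dots,u_{d-1}$ yields $\|y\|\le\sqrt d/(\sigma^2\theta_0)$. Hence $\alpha(K)\le2\sqrt d/(\sigma^2\theta_0)$, which proves the lemma. ∎

### B. Splitting a Box

It remains to split teams without running out of directions. This is the central step of the construction.

**Lemma V.3.** *A team of $n\ge2$ agents on a box $K$ has a split into cells, each with at most $3d+2$ bounds, such that every subteam of two or more agents receives a box.*

*Proof.* Let $x_l$ be a coordinate with the largest range on $K$. After translating and scaling, $K\subset[-1,1]^d$ and $x_l$ takes both values $\pm1$ on $K$. Then
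$$|u\cdot x-x_l|\le1/6\qquad\text{for } u\in D_l,\ x\in K. \tag{2}$$
The description of $K$ uses at most three vectors of $D_l$. Choose two others, $v$ and $v'$, and put
$$\begin{aligned}
L(t,s)&=K\cap\{v\cdot x\le t,\ v'\cdot x\le s\},\\
M(t,s)&=K\cap\{v\cdot x\le t,\ v'\cdot x\ge s\},\\
R(t)&=K\cap\{v\cdot x\ge t\}.
\end{aligned}$$
Each of these sets, and also $L(t,s)\cup M(t,s)$, is a cell with at most $3d+2$ bounds whenever it has interior points.

*Step 1: old bounds become redundant.* We claim that for $t\ge0$ and $s\le1/3$, the sets $L(t,s)$ and $R(t)$ are boxes whenever they have interior points.

An upper bound $u\cdot x\le b$ of $K$ with $u\in D_l$ has $b\ge5/6$, by (2). On $L(t,s)$, (2) gives $u\cdot x\le s+1/3\le2/3$. So all these bounds hold strictly on $L(t,s)$. They can be deleted from its description: if deletion admitted a new point, the segment joining it to $L(t,s)$ would contain a point of $L(t,s)$ at which a deleted bound is tight. Only the upper bounds in directions $v,v'$ and at most one lower bound remain from $D_l$.

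Similarly, a lower bound $u\cdot x\ge b$ of $K$ with $u\in D_l$ has $b\le-5/6$, whereas $u\cdot x\ge-1/3$ on $R(t)$. It can be deleted, and the bound in direction $v$ takes its place. This proves the claim.

*Step 2: placing the cuts.* By (2), $L(0,1/3)=K\cap\{v\cdot x\le0\}$, and $M(0,1/3)$ lies in a hyperplane. If $\{v\cdot x\le0\}$ is balanced, split $K$ into $L(0,1/3)$ and $R(0)$.

Otherwise, let $k$ be its index. Since $k\le a_{k+1}\le k+1$, conditions (a) and (b) of Lemma IV.2 hold at $(t,s)=(0,1/3)$. Put $\bar t=\max_K v\cdot x$ and $\underline s=\min_K v'\cdot x$, and move $(t,s)$ in two stages.

In the first stage, increase $t$ to the largest $t_1\in[0,\bar t\,]$ at which (b) holds. Condition (a) persists because $L$ grows. At least $k+1$ agents value $R(t_1)$ at no more than $n-1-k$. Indeed, otherwise $n-k$ agents would value it at more than $n-1-k$, so $t_1<\bar t$ and $t_1$ could be increased.

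In the second stage, keep $t=t_1$ and decrease $s$ to the smallest $s_1\in[\underline s,1/3]$ at which (a) holds. By the same reasoning, at least $n-k$ agents value $L(t_1,s_1)$ at no more than $k$.

Since $(k+1)+(n-k)>n$, some agent belongs to both groups. That agent values $M(t_1,s_1)$ at $1$ or more. At the start of the path, all agents valued $M$ at $0$. By continuity, (c) holds somewhere on the path, while (a) and (b) hold throughout. Apply Lemma IV.2 at that point.

*Step 3: the split.* If $1\le k\le n-2$, the sets $L,M,R$ are bodies and form the required split.

If $k=0$, give $L\cup M$ to the single agent and $R$ to the others.

If $k=n-1$, then $a_n>n-1$, so every agent values $R(0)$ at less than $1$. During the first stage, $M$ is contained in $R(0)$ up to a null set. Thus the chosen point belongs to the second stage. Condition (b) is automatic in this case, so $t_1=\bar t$ and $K=L\cup M$. These two bodies form the split. ∎

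Iterating Lemma V.3 and applying Lemma V.2 gives the following.

**Corollary V.4.** *Every team on a box of a model body $Q$ has a proportional guillotine partition into cells with at most $3d+2$ bounds and aspect ratio at most $6\sqrt d\,(d+1)\sigma^{-2}\alpha(Q)$.*

### C. From a Convex Workspace to Model Bodies

The same procedure cannot be applied directly to a ball, because a cut close to the boundary produces a thin cap. We first create flat faces by cuts that pass well inside the workspace.

For $0\le j\le d-1$ and $\rho\ge1$, a *$(j,\rho)$-corner* is a set
$$K=E\cap\{x_1\ge0,\dots,x_j\ge0\},$$
where $E$ is a body with $B(1)\subset E\subset B(\rho)$. It contains a ball of radius $1/(1+\sqrt d)$, so $\alpha(K)\le2\rho(1+\sqrt d)$. We write points as $(x,y)\in\mathbb R^j\times\mathbb R^{d-j}$ and put $\Sigma x=x_1+\dots+x_j$.

**Lemma V.5.** *Let $K$ be a $(d-1,\rho)$-corner and let $\tau=2/\sigma$. The projective map*
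$$\Phi(x,y)=\frac{\tau\,(x,y)}{1+\tau\,\Sigma x}$$
*takes $K$ onto a model body $Q$. Its distortion on $K$, and hence $\alpha(Q)$, is bounded in terms of $d$ and $\rho$.*

*Proof.* Write $q=(x',y')$ for points in the image. The map $\Phi$ is a bijection from $\{x\ge0\}$ onto $\{x'\ge0,\ \Sigma x'<1\}$, with inverse $q\mapsto q/(\tau(1-\Sigma x'))$.

Let $E^\circ\subset B(1)$ be the polar body, so that $E=\{p: a\cdot p\le1\text{ for all }a\in E^\circ\}$. Put $\mathbf 1=e_1+\dots+e_{d-1}$. Substitution gives
$$Q=\{q:\ x'\ge0,\ \ (\mathbf 1+a/\tau)\cdot q\le1\ \text{ for all }a\in E^\circ\}. \tag{3}$$
The condition $\Sigma x'<1$ is implied by (3). Indeed, $a=0$ gives $\Sigma x'\le1$. Equality would force $a\cdot q\le0$ for all $a$ near the origin, hence $q=0$, a contradiction.

The unit vector in direction $\mathbf 1+a/\tau$ is within $2\|a\|/(\tau\|\mathbf 1\|)\le\sigma$ of $\nu_d$. Thus $Q$ is a model body.

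On $K$ we have $1+\tau\Sigma x\ge1$. On $Q$ we have $\|q\|\le\tau\rho$ and $1-\Sigma x'\ge(1+\tau\rho\sqrt d)^{-1}$. The derivatives of $\Phi$ and $\Phi^{-1}$ on these convex sets are therefore bounded in terms of $d$ and $\rho$. ∎

Now let $K$ be a $(j,\rho)$-corner with $j\le d-2$. Define
$$F=\{y:(0,y)\in E\},\qquad \pi(x,y)=\frac{y}{1+\Sigma x}.$$
Then $B(1)\subset F\subset B(\rho)$ in $\mathbb R^{d-j}$, and $\pi(K)=F$. To see the latter, let $(x,y)\in K$ with $x\neq0$. The point $(0,\pi(x,y))$ lies on the segment from $(x,y)$ to $(-x/\Sigma x,0)\in B(1)$, and hence in $E$.

Put $c=1/(100\rho^3)$. A halfspace $G=\{y:v\cdot y\ge t\}$ of $\mathbb R^{d-j}$, with $\|v\|=1$, is *deep* if its boundary meets $(1-c)F$. Its *lift* is the halfspace
$$\widehat G=\{(x,y):\ v\cdot y\ge t(1+\Sigma x)\}.$$
A point $p\in K$ lies in $\widehat G$ exactly when $\pi(p)\in F\cap G$.

The family of deep halfspaces is closed under passing to the opposite halfspace. It is also path connected: translate the boundary to the origin and then rotate it, using $d-j\ge2$.

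**Lemma V.6.** *Let $G=\{v\cdot y\ge t\}$ be deep, let $y_0\in\partial G\cap(1-c)F$, and let $O$ be an orthogonal matrix with first row $v$. Put $\kappa=1+\rho\sqrt d$ and $\rho'=2\rho\kappa^2/c$. The affine map*
$$T(x,y)=\frac\kappa c\,\Big(x,\ O\big(y-(1+\Sigma x)\,y_0\big)\Big)$$
*has distortion at most $\kappa^2$ and takes $K\cap\widehat G$ onto a $(j+1,\rho')$-corner.*

*Proof.* The shear $(x,y)\mapsto(x,y-(\Sigma x)y_0)$ and its inverse have norm at most $\kappa$. The body $E$ contains the ball of radius $c$ about $(0,y_0)$, and lies in the ball of radius $2\rho$ about that point. Since $T(0,y_0)=0$, we get $B(1)\subset TE\subset B(\rho')$. Coordinate $j+1$ of $T$ is a positive multiple of $v\cdot y-t(1+\Sigma x)$, which completes the proof. ∎

To find a deep cut that also splits the team, we use several disjoint caps.

**Lemma V.7.** *There are deep halfspaces $G_0,G_1,G_2$, and also $G_3$ if $d-j\ge3$, such that the caps $F\cap G_i$ are pairwise disjoint. Moreover,*
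$$G_0=\{y:\ p_0\cdot(y-(1-c)p_0)\ge0\}$$
*for some nonzero $p_0\in F$, and there is a unit vector $u\perp p_0$ such that $u\cdot y>0$ on $F\cap G_1$ and $u\cdot y<0$ on $F\cap G_2$.*

*Proof.* For $\|z\|\le\rho^2$, let $p=p(z)$ be a point of $F$ farthest from $z$. The halfspace
$$G(z)=\{y:\ (p-z)\cdot(y-(1-c)p)\ge0\}$$
is deep. For $y\in F\cap G(z)$, the inequality $\|y-z\|\le\|p-z\|$ gives
$$\|y-p\|^2\le2(p-y)\cdot(p-z)\le2c\,p\cdot(p-z)\le4c\rho^3=1/25 .$$
So this cap lies within distance $1/5$ of $p$.

If $z=-\rho^2w$ for a unit vector $w$, comparison with the point $w\in F$ gives $\|p\|^2+2\rho^2\,w\cdot p\ge1+2\rho^2$. Hence $w\cdot p>1/2$.

Take $p_0=p(0)$ and any unit vector $u\perp p_0$. Put $p_1=p(-\rho^2u)$ and $p_2=p(\rho^2u)$. If $d-j\ge3$, choose a unit vector $u'$ with $u'\cdot p_0=u'\cdot p_1=u'\cdot p_2\le0$, and put $p_3=p(-\rho^2u')$. The points $p_i$ are more than $1/2$ apart, and $u\cdot p_1>1/2$, $u\cdot p_2<-1/2$. The corresponding halfspaces have all the required properties. ∎

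### D. Proof of the Main Theorem

**Lemma V.8.** *Every team on a $(j,\rho)$-corner $K$ has a proportional guillotine partition whose aspect ratios are bounded in terms of $d$, $j$ and $\rho$. Each region is the intersection of $K$ with at most $4d+1-j$ halfspaces.*

*Proof.* The maps of Lemmas V.5 and V.6 and their inverses preserve convexity and hyperplane cuts, so they transport workloads and guillotine partitions.

We use downward induction on $j$, for all $\rho$ at once. For $j=d-1$, apply Lemma V.5 and Corollary V.4.

Let $j\le d-2$. A single agent can take $K$, so assume $n\ge2$. If the lift of some deep halfspace is balanced, use the resulting split. Lemma V.6 and the induction hypothesis then apply to both sides.

Suppose that no such lift is balanced. By connectedness and Lemma IV.1, all of them have the same index $k$. Passing to the opposite halfspace gives $k=n-1-k$. Thus $n=2k+1$ with $k\ge1$, and
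$$\text{for every deep } G,\ \text{ at least } k+1 \text{ agents value } K\cap\widehat G \text{ at more than } k. \tag{4}$$
Let $P_i=K\cap\widehat G_i$, with $G_i$ from Lemma V.7. These sets are pairwise disjoint because $\pi(K)=F$.

Since $3k\ge n$, no agent values three of the $P_i$ at more than $k$ each. If $d-j\ge3$, there are four sets $P_i$, and (4) gives $4(k+1)\le2n=4k+2$. This is impossible, so $d-j=2$.

Let $R=P_0$, and let $K'$ be the part of $K$ on the opposite side of $\partial\widehat G_0$. Apply Lemma V.6 to $K'$ with $y_0=(1-c)p_0$, taking the rows of $O$ to be $-p_0/\|p_0\|$ and $u$. Then apply Lemma V.5. The composition $\Psi=\Phi\circ T$ maps $K'$ onto a model body. The aspect ratio of this body and the distortion of $\Psi$ are bounded in terms of $d$ and $\rho$.

Since $u\cdot y_0=0$, the last coordinate $\psi$ of $\Psi$ has the sign of $u\cdot y$. It is therefore positive on $P_1\subset K'$ and negative on $P_2\subset K'$. For $s\ge0$ put
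$$L(s)=K'\cap\{\psi\le s\},\qquad M(s)=K'\cap\{\psi\ge s\}.$$
By (4), some agent values $M(0)\supset P_1$ at more than $k\ge1$. For large $s$, the set $M(s)$ is empty. Hence some $s\ge0$ satisfies $\max_i\mu_i(M(s))=1$.

Since $L(s)\supset P_2$ and $R=P_0$, statement (4) gives conditions (a) and (b) of Lemma IV.2. We obtain a split with $k$ agents on $L(s)$, one on $M(s)$, and $k$ on $R$.

Because $e_d\in D$, the images $\Psi(L(s))$ and $\Psi(M(s))$ are boxes, and Corollary V.4 applies to them. The set $R$ is handled by Lemma V.6 and the case $j=d-1$. Each final region is cut from $K$ by at most $1+(3d+2)=4d+1-j$ halfspaces. ∎

*Proof of Theorem III.1.* By Section II-B, an affine map of distortion at most $d\,\alpha(A)/2$ takes $A$ onto a $(0,d)$-corner. Apply Lemma V.8 and map the partition back to $A$. ∎

**Remark V.9.** All estimates above are effective, but the resulting constant $C_d$ is large. We have not tried to optimize it.

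## VI. Well-Shaped Partitions with Special Properties

In this section all agents have the same workload $\lambda$, normalized so that $\lambda(A)=1$.

### A. Obtaining Power Diagrams

For an absolutely continuous workload and any distinct generator positions, some weights give an equitable power diagram [11], [1]. We show that the positions can be chosen so that all cells are well shaped. Approximating a hierarchical partition by power diagrams is a known device; see Akopyan and Karasev [12]. Here we must also keep the measures exactly equal.

**Theorem VI.1.** *Let $\lambda$ be a workload whose support is the whole body $A$, and let $m\ge1$. There are distinct $g_1,\dots,g_m\in A$ and weights whose power diagram is equitable and satisfies $\alpha(V_i)\le2C_d\,\alpha(A)$ for all $i$.*

*Proof.* Assume $m\ge2$, and take the partition $\{A_i\}$ of Theorem III.1. Its binary tree has $m-1$ internal nodes. Node $q$ has depth $\delta(q)$ and cuts along a hyperplane $v_q\cdot x=t_q^*$ with $\|v_q\|=1$.

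For $t\in\mathbb R^{m-1}$ put $h_q(x)=v_q\cdot x-t_q$. For an ancestor $q$ of leaf $i$, let $s_{iq}=\pm1$ record the side on which $i$ lies. Define
$$A_i(t)=\{x\in A:\ s_{iq}h_q(x)\ge0\ \text{ for all ancestors } q \text{ of } i\}.$$
Let $\mathcal B$ be a small open ball about $t^*$ on which all $A_i(t)$ are bodies, and put $f(t)=(\lambda(A_i(t)))_{i<m}$.

The map $f$ is continuous and injective on $\mathcal B$. To check injectivity, take $t\ne t'$ and a node $q$ of least depth with $t_q\ne t'_q$. The two parallel cuts at $q$ cross the interior of the same body. The part between them has positive measure, so the total measure of the leaves on one side of $q$ differs for $t$ and $t'$.

For $0<\varepsilon<1$ define
$$\ell_i=\sum_{q\text{ ancestor of }i}\varepsilon^{\delta(q)}s_{iq}h_q,\qquad V_i(t,\varepsilon)=\{x\in A:\ \ell_i(x)\ge\ell_j(x)\text{ for all }j\}.$$
If $q$ is the last common ancestor of $i\neq j$, then
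$$\ell_i-\ell_j=\varepsilon^{\delta(q)}\big(2s_{iq}h_q+O(\varepsilon)\big). \tag{5}$$
This holds uniformly for $x\in A$ and $t\in\mathcal B$, and also for the gradients.

For small $\varepsilon$ the gradients of the $\ell_i$ are therefore distinct, and $f_\varepsilon(t)=(\lambda(V_i(t,\varepsilon)))_{i<m}$ is continuous. By (5), $V_i(t,\varepsilon)$ and $A_i(t)$ agree outside $m-1$ slabs of width $O(\varepsilon)$ with normals $v_q$. The distribution function of each $v_q\cdot x$ is uniformly continuous. Hence $f_\varepsilon\to f$ uniformly on $\mathcal B$.

By invariance of domain, $f$ is a homeomorphism onto an open set. This set contains a closed ball $\mathcal B'$ about $f(t^*)$. For small $\varepsilon$, the map
$$b\ \mapsto\ f(t^*)+b-f_\varepsilon(f^{-1}(b))$$
takes $\mathcal B'$ into itself. Brouwer's theorem gives $t\in\mathcal B$ with $f_\varepsilon(t)=f(t^*)$. Shrinking $\mathcal B$, we obtain equitable partitions $\{V_i(t,\varepsilon)\}$ along a sequence $(t,\varepsilon)\to(t^*,0)$.

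By (5), every compact subset of the interior of $A_i$ eventually lies in $V_i(t,\varepsilon)$. Any subsequential Hausdorff limit of $V_i(t,\varepsilon)$ is thus a body that contains $A_i$ and whose interior misses the interiors of the other $A_j$. It must equal $A_i$. Consequently $\alpha(V_i(t,\varepsilon))\to\alpha(A_i)$, and the required bound holds far enough along the sequence.

Finally, choose an interior point $o$ of $A$ and a small $\eta>0$. Put
$$g_i=o+\eta\nabla\ell_i,\qquad w_i=\eta^2\|\nabla\ell_i\|^2+2\eta\,\ell_i(o).$$
The $g_i$ are distinct points of $A$, and $\|x-g_i\|^2-w_i=\|x-o\|^2-2\eta\,\ell_i(x)$. Their power cells are therefore the sets $V_i(t,\varepsilon)$. ∎

**Remark VI.2.** Consider a planar convex workspace with a continuous positive density. By [1, Section V], fixed distinct positions determine a unique equitable power diagram, and the distributed gradient law on the weights converges to it from zero initial weights. With the positions of Theorem VI.1, that law converges to a partition with aspect ratios at most $2C_2\,\alpha(A)$. These positions serve as virtual generators: they may be very close together and need not lie in their own cells. We do not claim that they can be computed in a spatially distributed way.

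### B. Obtaining Prescribed Shares

Agents of different capacities should receive different shares. Some restriction on the shares is then necessary. For two agents on a uniform disk, a very small share forces a thin circular cap. It suffices that no share be too large.

**Theorem VI.3.** *Let $\lambda$ be a workload on a body $A\subset\mathbb R^d$ with $\lambda(A)=1$. Let $\beta_1,\dots,\beta_m>0$ have sum $1$ and satisfy $\max_i\beta_i\le2\cdot3^{1-d}$. There is a guillotine partition with $\lambda(A_i)=\beta_i$ and $\alpha(A_i)\le C'_d\,\alpha(A)$ for all $i$, where $C'_d$ depends only on $d$.*

*Proof.* We follow Section V, now requiring that the measure $b$ of each team's body equal the sum of its shares. Start from a $(0,d)$-corner.

On a $(j,\rho)$-corner we maintain $b\ge3^{-j}$. If $j\le d-2$, every share is at most $2b/3$. Some subteam then has total share $b'\in[b/3,2b/3]$: take one share of size at least $b/3$ if there is one, and otherwise add shares until their sum reaches $b/3$.

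One of the disjoint sets $K\cap\widehat G_0$, $K\cap\widehat G_1$, $K\cap\widehat G_2$ has measure at most $b/3$. Its opposite side has measure at least $2b/3$. By connectedness, the lift of some deep halfspace cuts off exactly $b'$. Both sides have measure at least $3^{-j-1}$, and Lemma V.6 applies to both. When $j=d-1$, pass to a model body by Lemma V.5.

On a box with $n\ge2$ agents, use the notation of Lemma V.3. Let $0=S_0<\dots<S_n=b$ be the partial sums of the shares, and choose $k\in\{0,\dots,n-1\}$ with
$$S_k\le\lambda(L(0,1/3))\le S_{k+1}.$$
Choose $t\in[0,\bar t\,]$ with $\lambda(K\cap\{v\cdot x\le t\})=S_{k+1}$, taking $t=\bar t$ if $k=n-1$. If $k\ge1$, choose $s\le1/3$ with $\lambda(L(t,s))=S_k$. If $k=0$, omit the second cut.

The first $k$ agents take $L(t,s)$, the last $n-1-k$ take $R(t)$, and agent $k+1$ takes the remaining cell. By Step 1 of Lemma V.3, every subteam of two or more agents receives a box. We iterate and conclude by Lemma V.2. ∎

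## VII. Application and Conclusion

### A. Application

In dynamic vehicle routing, each vehicle stays in its region and serves the demands that appear there. Let demands be distributed according to a probability measure $\lambda$ on $A$ that vanishes on hyperplanes, and use the equitable partition of Theorem III.1. Write $|A|$ for the volume of $A$ and $\omega_d$ for that of $B(1)$.

The inscribed balls of the regions have disjoint interiors, so $\omega_d\sum_i r(A_i)^d\le|A|$. The power mean inequality gives
$$\frac1m\sum_{i=1}^m\operatorname{diam}(A_i)\le C_d\,\alpha(A)\Big(\frac{|A|}{\omega_d\,m}\Big)^{1/d}.$$
A demand falls in each region with probability $1/m$. The right-hand side therefore bounds its expected distance from the responsible vehicle, wherever that vehicle is in its region. The bound does not depend on $\lambda$. By convexity, the vehicle can travel straight to the demand without leaving its region.

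If $\lambda$ has a density bounded below by $\lambda_{\min}>0$, each region has volume at most $1/(m\lambda_{\min})$. Then every region has diameter at most $C_d\,\alpha(A)\,(\omega_d\lambda_{\min}m)^{-1/d}$. No upper bound or regularity assumption on the density is needed.

### B. Conclusion

On a convex workspace, exact equity, convexity and bounded aspect ratio can be achieved together for every number of agents and every workload that vanishes on hyperplanes. The same holds for proportional division among agents with different workloads.

Three questions remain. The first is the best value of $C_d$, already in the plane. The second is whether a spatially distributed law can find the generator positions of Theorem VI.1. The third is whether proportionality in Theorem III.1 can be strengthened to envy-freeness with a bound independent of $m$.
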